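\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cS}{\mathcal S}

\title{A uniform high-order S-Lemma with application to\\ stability of switched nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strict homogeneous S-Lemma of Zhang, Zhang and Sun applies only to pairs of functions whose joint range omits two opposite rays. We remove this hypothesis for even homogeneous polynomials, in any dimension and for any dilation. The constant multiplier becomes a quotient of two positive definite sums of squares, whose degree does not depend on the coefficients of the pair.

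This is the two-function case of a complete classification. For $N$ functions of $n$ variables, we give a necessary and sufficient combinatorial condition on which products of the functions a certificate must contain for such a uniform degree to exist. Products can be avoided exactly when $N=2$ or $n=2$. For $N\ge3$, a certificate that works in every dimension needs more than $2^{N-3}$ terms.

We then study the degree itself. For $N$ binary forms of degree $k$, the optimal degree is exactly $(N-1)k-2$. For two forms of degree $k\ge4$ in $n$ variables, it is at least $nk/24$.

As an application, the extra hypothesis is removed from the convex combination theorem for switched systems with two sub-systems and polynomial Lyapunov derivatives, by using state-dependent weights of bounded degree.
\end{abstract}

\section{Introduction and Preliminaries}

\subsection{S-Lemma}

Let $f,g:\R^n\to\R$ vanish at the origin. We call $f$ \emph{strictly copositive} with $g$ if $f(x)>0$ at every $x\ne0$ with $g(x)\ge0$. For quadratic forms, one number certifies this implication.

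\begin{theorem}[strict S-Lemma, \cite{Dines,Yak}; see \cite{PT}]\label{classical}
A quadratic form $f$ is strictly copositive with a quadratic form $g$ if and only if $f-\xi g$ is positive definite for some $\xi>0$.
\end{theorem}

Zhang, Zhang and Sun determined how far this extends to higher degrees.

\begin{theorem}[SHS-Lemma, \cite{ZZS}]\label{shs}
Let $f,g$ be continuous, even, and homogeneous of the same positive degree for the same dilation, and let $f$ be strictly copositive with $g$. Then $f-\xi g$ is positive definite for some $\xi>0$ if and only if there is a nonzero $u\in\R^2$ such that $(f,g)$ takes neither of the values $\pm u$.
\end{theorem}

The condition on the range already fails for some binary quartics, and Theorem~\ref{shs} then provides no certificate. Constant multipliers are also available under sign conditions on the coefficients \cite{HLQ}. Jukic \cite{Jukic} considered a polynomial multiplier, and disproved the resulting non-strict statement for a ternary quartic and a quadratic form.

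Real algebraic geometry offers two general substitutes. Putinar's theorem \cite{Putinar}, applied on the sphere, gives polynomial multipliers for $f$ and $g$, but its degree bounds depend on the margin of positivity; see \cite{TB,ZG} for recent bounds. The Krivine--Stengle Positivstellensatz has degree bounds independent of the coefficients \cite{LPR}, but it uses all products of the given functions. It is therefore not linear in the data, and linearity is what the application to switched systems requires.

The work closest to ours is that of Jacobi and Prestel \cite{JP} on positive polynomials on a compact set defined by $N$ inequalities. They showed that $2^{N-1}+1$ of the $2^N$ products suffice, so that no mixed product is needed for $N=2$. They also gave a counterexample without mixed products for $N=3$. The bare existence of a uniform degree for two functions is a homogeneous counterpart of their theorem, and our sufficiency proof follows their use of the Br\"ocker--Prestel principle. To our knowledge, the exact criterion in each dimension, the lower bound on the number of products, and the degree estimates in Theorem~\ref{degree}(i),(ii) are new.

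\subsection{Homogeneous Polynomials and Certificates}\label{prelim}

Throughout, $n,N\ge2$ and $k>0$. A function $g$ is \emph{homogeneous of degree $k$} for the dilation $(r_1,\dots,r_n)$, $r_i>0$, if
$g(\epsilon^{r_1}x_1,\dots,\epsilon^{r_n}x_n)=\epsilon^kg(x)$ for all $\epsilon>0$. This includes the zero function. It is \emph{even} if $g(-x)=g(x)$. A \emph{form} is a homogeneous polynomial for the trivial dilation $(1,\dots,1)$.

A tuple $(g_1,\dots,g_N)$ is \emph{covering} if at every $x\ne0$ some $g_i(x)$ is negative. Thus $f$ is strictly copositive with $g$ exactly when $(-f,g)$ is covering.

Let $\cS$ be a family of subsets of $\{1,\dots,N\}$ with $\emptyset\in\cS$, and write $g^I=\prod_{i\in I}g_i$. An \emph{$\cS$-certificate of degree $D$} is an identity
\begin{equation}\label{cert}
\sum_{I\in\cS}p_I\,g^I=0,
\end{equation}
where $p_I$ is a positive definite homogeneous polynomial of degree $D-k|I|$. A tuple with a certificate is covering. For the \emph{linear family} $\{\emptyset,\{1\},\dots,\{N\}\}$, \eqref{cert} says that $\sum_ip_ig_i$ is negative definite.

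For even $k$, let $d(n,k,N)$ be the least $d$ such that every covering $N$-tuple of forms of degree $k$ on $\R^n$ admits positive definite forms $p_i$ of degree $d$ with $\sum_ip_ig_i$ negative definite. We put $d(n,k,N)=\infty$ if there is no such $d$. Theorem~\ref{classical} says that $d(n,2,2)=0$.

We often use the following observation. In a nonzero nonnegative polynomial or Laurent polynomial, the lowest and highest powers of any variable are even, and their coefficients are nonnegative. By iteration, the lexicographically leading monomial in any group of variables has even exponents and a nonnegative coefficient.

\subsection{Tools from Real Algebra}

A field is \emph{real} if it has an ordering. A diagonal form $\langle a_1,\dots,a_s\rangle$ with nonzero entries in a field $K$ is \emph{weakly isotropic} if $\sum_{i,l}a_ix_{il}^2=0$ for finitely many $x_{il}\in K$, not all zero.

Let $v$ be a Krull valuation of $K$ with value group $\Gamma$ and residue field $\kappa$. Group the $a_i$ by the class of $v(a_i)$ in $\Gamma/2\Gamma$. In each group, divide by one member and then by squares to obtain units. Their residues constitute a \emph{residue form} over $\kappa$.

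\begin{theorem}[Br\"ocker--Prestel, \cite{Br,Pr}; see also \cite{Lam}]\label{BP}
A diagonal form over a real field is weakly isotropic provided that
\begin{enumerate}
\item[(a)] it is indefinite at every ordering, and
\item[(b)] for every valuation with real residue field at which it has at least two residue forms, one of these is weakly isotropic.
\end{enumerate}
\end{theorem}

We also use Tarski's transfer principle, \L o\'s's theorem, and three standard facts \cite{EP,PD}. Recall that a \emph{quadratic module} in a commutative $\mathbb Q$-algebra is a subset that contains $1$ and is closed under addition and under multiplication by squares.
\begin{enumerate}
\item[(F1)] A quadratic module not containing $-1$ lies in a maximal such module $M'$, and $M'\cap-M'$ is a prime ideal.
\item[(F2)] (Baer--Krull) Let $v(\pi_1),\dots,v(\pi_c)$ be independent in $\Gamma/2\Gamma$. Every ordering of $\kappa$ lifts to an ordering of $K$ in which all $\pi_i$ are positive and each unit has the sign of its residue.
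\item[(F3)] (Abhyankar) If a subfield $R\subset K$ has residue field $\bar R$ and value group $\Gamma_0$, then
$\operatorname{trdeg}(\kappa/\bar R)+\dim_{\mathbb Q}\bigl((\Gamma/\Gamma_0)\otimes\mathbb Q\bigr)\le\operatorname{trdeg}(K/R)$.
\end{enumerate}

\subsection{Model}

Consider the switched system
\begin{equation}\label{system}
\dot x=f_{\sigma(t)}(x),\qquad x\in\R^n,\quad \sigma(t)\in\{1,\dots,N\},
\end{equation}
where each $f_i$ is continuous and $f_i(0)=0$. As in \cite{ZZS}, a positive definite $C^1$ function $V$ is a \emph{Lyapunov function with homogeneous derivative} (LFHD) if the functions $g_i=\nabla V\cdot f_i$ are even, homogeneous of a common degree for a common dilation, and covering. For a single vector field, this means that the derivative is even, homogeneous and negative definite.

Two linear sub-systems have a quadratic LFHD exactly when a convex combination of them does \cite{Wicks,Feron}. In \cite{ZZS} this is extended to nonlinear sub-systems under the range condition of Theorem~\ref{shs}. We allow \emph{convex combinations of degree $d$}:
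\begin{equation}\label{comb}
\dot x=\frac{\sum_ip_i(x)f_i(x)}{\sum_ip_i(x)}\qquad(x\ne0),
\end{equation}
where the $p_i$ are positive definite homogeneous polynomials of degree $d$. The right-hand side extends continuously by zero to the origin. Degree zero means constant weights.

Our results are as follows.
\begin{itemize}
\item For polynomials, the SHS-Lemma holds without any condition on the range, with multipliers of a fixed degree (Theorem~\ref{main}).
\item For all $n$ and $N$, we characterize the families $\cS$ that admit certificates of a fixed degree (Theorem~\ref{class}).
\item We compute $d(n,k,N)$ whenever $n=2$ or $N\ge3$. In the remaining case we show that it is finite, and at least $nk/24$ for $k\ge4$ (Theorem~\ref{degree}).
\item We obtain the corresponding convex combination theorem for \eqref{system}, and a non-strict S-Lemma for arbitrary polynomials.
\end{itemize}

Section~\ref{results} contains the statements, proofs and examples. Section~\ref{conclusions} concludes.

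\section{Main Results}\label{results}

The proof of Theorem~\ref{shs} rests on the shape of the joint range in $\R^2$. Polynomial multipliers also depend on where in $\R^n$ each value is taken, so other methods are needed. We obtain the classification from valuations, the planar degree from a quadrature formula, and the lower bounds from tuples that are limits of covering tuples.

\subsection{Uniform Strict Homogeneous S-Lemma}

\begin{theorem}[uniform SHS-Lemma]\label{main}
Fix $n$, a dilation and a degree $k$. There is a number $d$ such that, for all even polynomials $f,g$ that are homogeneous of degree $k$, the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ is strictly copositive with $g$;
\item[(ii)] there are homogeneous polynomials $p,q$ of degree $d$ such that $p$, $q$ and $pf-qg$ are positive definite sums of squares.
\end{enumerate}
For binary forms the least such $d$ is $k-2$.
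\end{theorem}

\begin{remark}
For merely continuous $f,g$, item (i) still gives continuous multipliers. Put $h=\sqrt{f^2+g^2}$, $p=h+f$ and $q=h-g$. Then $p$, $q$ and $pf-qg=h(h+f-g)$ are positive definite; the last factor is the Fischer--Burmeister function \cite{Fischer}. However, no uniform polynomial degree exists in that generality. Dividing suitable binary forms of degree $k$ by $|x|^{k-2}$ gives continuous even functions of degree $2$ that need polynomial multipliers of degree $k-2$.
\end{remark}

Theorem~\ref{main} will follow from a classification that uses the next notion. A \emph{split} of an affine space over $\F$ is a partition into two parallel hyperplanes.

\begin{definition}
Let $Y$ be an affine space over $\F$ of finite positive dimension, and let $S\subset Y$. The set $S$ is \emph{$0$-thick} in $Y$ if it lies in no affine hyperplane. Let $j\ge1$. If $\dim Y=1$, then $S$ is \emph{$j$-thick} when $S=Y$. If $\dim Y\ge2$, then $S$ is \emph{$j$-thick} when every split of $Y$ has a half $Y'$ such that $S\cap Y'$ is $(j-1)$-thick in $Y'$.
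\end{definition}

We need two properties.
\begin{enumerate}
\item[(T1)] For $j\ge1$, a $j$-thick set is $(j-1)$-thick.
\item[(T2)] Let $S$ be $j$-thick in a vector space $W$, and let $U\ne0$ be a subspace of codimension $c\le j$. Then $S\cap Y$ is $(j-c)$-thick in some coset $Y$ of $U$.
\end{enumerate}
For (T1) with $j=1$ and $\dim Y\ge2$, note that if $S$ lies in a hyperplane $H$, then any split not parallel to $H$ leaves $S$ inside a hyperplane of each half. Larger $j$ follow by induction. For (T2), split successively along a flag from $W$ to $U$.

For $J\subset\{1,\dots,N\}$, regard $\cS_J=\{I\in\cS:I\subset J\}$ as a subset of $\F^J$.

\begin{theorem}[classification]\label{class}
Fix $n$, $N$ and $\cS$. The following are equivalent.
\begin{enumerate}
\item[(i)] For each dilation and each $k$ there is $D$ such that every covering $N$-tuple of even homogeneous polynomials of degree $k$ on $\R^n$ has an $\cS$-certificate of degree $D$ in which all $p_I$ are sums of squares.
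\item[(ii)] For each even $k$ there is $D$ such that every covering $N$-tuple of forms of degree $k$ on $\R^n$ has an $\cS$-certificate of degree $D$.
\item[(iii)] For every nonempty $J$, the set $\cS_J$ is $(n-2)$-thick in $\F^J$.
\end{enumerate}
\end{theorem}

We first prove one lemma for each nontrivial direction.

\begin{lemma}\label{isotropy}
Let $K$ be a real field of transcendence degree at most $j+1$ over a real closed subfield $R$, where $j\ge0$. Let $W\ne0$ be a finite $\F$-vector space, and let $a:W\to K^*/K^{*2}$ be a homomorphism such that no ordering of $K$ makes all $a(w)$ positive. If $S$ is $j$-thick in $W$, then $\langle a(w)\rangle_{w\in S}$ is weakly isotropic.
\end{lemma}

\begin{proof}
We use induction on $\dim W$ and verify the hypotheses of Theorem~\ref{BP}. At any ordering, the sign of $a(w)$ is a nontrivial character of $W$. By (T1), $S$ lies in no hyperplane, so the form is indefinite.

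Let $v$ be a valuation with real residue field $\kappa$ and at least two residue forms. Then $U=\{w:v(a(w))\in2\Gamma\}$ has codimension $c\ge1$. Taking residues of unit representatives defines a homomorphism $\bar a:U\to\kappa^*/\kappa^{*2}$. The residue forms are
\[
\langle\bar a(w-w_0)\rangle_{w\in S\cap(w_0+U)},\qquad w_0\in S.
\]
No ordering of $\kappa$ makes all $\bar a(u)$ positive. Otherwise (F2), applied to a basis of a complement of $U$, would give an ordering of $K$ that makes all $a(w)$ positive. Since $\kappa$ has an ordering, $U\ne0$.

The residue field $\bar R$ of $R$ is real, hence real closed, and the value group $\Gamma_0$ of $R$ is divisible. Elements of $\Gamma$ that are independent modulo $2\Gamma$ are therefore rationally independent modulo $\Gamma_0$. By (F3),
\[
\operatorname{trdeg}(\kappa/\bar R)\le j+1-c.
\]

If $c\le j$, then (T2) and the induction hypothesis, applied to $\kappa$, $U$ and $\bar a$, give a weakly isotropic residue form.

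If $c=j+1$, then $\kappa=\bar R$, and $\bar a$ is a nontrivial sign character of $U$. Let $U_0$ be its kernel. Choose $U'\supset U$ of codimension $j$ in $W$. By (T2), $S\cap Y$ is $0$-thick in a coset $Y$ of $U'$. Now $Y$ consists of four cosets of $U_0$, and any two of them form a hyperplane of $Y$. Hence $S$ meets at least three of them, and two of these lie in one coset of $U$. The corresponding residue form is indefinite over the real closed field $\kappa$, so it is isotropic.
\end{proof}

For polynomials $h=(h_1,\dots,h_m)$ and $w\in\F^m=\{0,1\}^m$, write $h^w=\prod_ih_i^{w_i}$. Call $S\subset\F^m$ \emph{independent for $h$} if an identity $\sum_{w\in S}p_wh^w=0$ with nonnegative polynomials $p_w$ forces all $p_w=0$.

\begin{lemma}\label{construction}
Let $j\ge0$ and $m\ge1$, and suppose that neither $S'$ nor $S''$ is $j$-thick in $\F^m$. Then there are nonzero real polynomials $h_1,\dots,h_m$ in $j+1$ variables, never simultaneously positive, for which both $S'$ and $S''$ are independent.
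\end{lemma}

\begin{proof}
We use induction on $j$, and denote the variables by $(y,t)\in\R^j\times\R$.

\emph{Step 1.} For a single set $S$ that is not $j$-thick, we find a tuple with the required properties of the special shape $h_i=a_i(y)t^{\epsilon_i}$, $\epsilon_i\in\{0,1\}$.

If $S$ lies in a hyperplane $\{\chi\cdot w=\text{const}\}$ with $\chi\ne0$, take $h_i=(-1)^{\chi_i}$. Some $h_i$ is negative, and all $h^w$ with $w\in S$ have the same sign. This covers the cases $j=0$ and $m=1$.

Otherwise there is a split in neither half of which $S$ is $(j-1)$-thick. Choose linear coordinates $\lambda=(\lambda_1,\dots,\lambda_m)$ on $\F^m$ such that the halves are $\lambda_m=0$ and $\lambda_m=1$. Identify both halves with $\F^{m-1}$ by the other coordinates. The induction hypothesis, applied to the two parts of $S$, gives $b_1(y),\dots,b_{m-1}(y)$. Put $b_m=t$ and $h_i=b^{\lambda(e_i)}$, where $e_i$ is the $i$th unit vector.

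Each $h^w$ equals $b^{\lambda(w)}$ times the square of a nonzero polynomial. Hence a point where all $h_i$ are positive would make all $b_l$ positive, which is impossible. Moreover, a nontrivial relation on $S$ would give $\sum_{w\in S}p_wb^{\lambda(w)}=0$ with nonnegative $p_w$, not all zero. The order in $t$ of a nonzero term has the parity of $\lambda_m(w)$. The coefficient of the lowest power of $t$ thus gives a nontrivial relation for $(b_1,\dots,b_{m-1})$ on one part of $S$, a contradiction.

\emph{Step 2.} Let $(a_it^{\epsilon_i})$ and $(c_it^{\delta_i})$ be the tuples that Step~1 gives for $S'$ and $S''$. Put
\[
Q=1+\sum_i(a_i^2+c_i^2),\qquad h_i=a_it^{\epsilon_i}-Qt^2+c_it^{4-\delta_i}.
\]
Since $Q\ge|a_i|$ and $Q\ge|c_i|$, we have $h_i\le a_it^{\epsilon_i}$ for $|t|\le1$, and $h_i\le t^4c_i(1/t)^{\delta_i}$ for $|t|\ge1$. So the $h_i$ are never simultaneously positive.

In a nontrivial relation for $h$ on $S'$, the terms of lowest order in $t$ would form a nontrivial relation for $(a_it^{\epsilon_i})$. Hence $S'$ is independent for $h$. Passing from $h_i(y,t)$ to $t^4h_i(y,1/t)$ exchanges the two tuples, so $S''$ is independent as well.
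\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}]
The implication (i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). Suppose that $\cS_J$ is not $(n-2)$-thick. Apply Lemma~\ref{construction} with $S'=S''=\cS_J$, and homogenize the result to forms $h_i$, $i\in J$, of a common even degree $k\ge2$ in $n$ variables. By evenness and density of the affine chart, these forms are never simultaneously positive. For $\varepsilon>0$, put
\[
g_i=h_i-\varepsilon|x|^k\quad(i\in J),\qquad g_i=0\quad(i\notin J).
\]
This tuple is covering. By (ii) it has a certificate whose degree does not depend on $\varepsilon$, and only the terms with $I\subset J$ survive in it. Normalize the coefficient vector of $(p_I)_{I\in\cS_J}$ to length one, and let $\varepsilon\to0$ along a convergent subsequence. The limit is a relation $\sum_{I\in\cS_J}p_Ih^I=0$ with nonnegative $p_I$, not all zero. After dehomogenization, this contradicts independence.

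(iii)$\Rightarrow$(i). We may assume that a covering tuple exists. On each coordinate axis one of its members is nonzero and even, so each $k/r_i$ is an even integer. After rescaling the dilation, $k$ and all $r_i$ are integers. Then
\[
\rho=\sum_ix_i^{k/r_i}
\]
is a positive definite sum of squares of degree $k$. Call a certificate of degree $\ell k$, with $\ell\ge N$ an integer, \emph{normalized} if every $p_I-\rho^{\ell-|I|}$ is a sum of squares. Multiplication by $\rho$ turns it into a normalized certificate of degree $(\ell+1)k$.

Let $R$ be any real closed field, and let $g$ be a tuple over $R$, homogeneous of degree $k$ and covering on $R^n$. Steps~1--3 construct a normalized certificate for $g$. Let $B=R[x]/(\rho-1)$, and let $A\subset B$ be the subalgebra spanned by the monomials whose weighted degree is divisible by $k$. Then $g_i\in A$, and $B$ is integral over $A$.

\emph{Step 1. Every $R$-homomorphism from $A$ to a real closed field $R'\supset R$ is evaluation at a nonzero point of $R'^n$.}

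By integrality, the homomorphism is evaluation at some $z\in R'(\sqrt{-1})^n$ with $\rho(z)=1$. Write $\zeta\cdot z=(\zeta^{r_1}z_1,\dots,\zeta^{r_n}z_n)$. The monomials defining $A$ span the invariants of the group of $k$th roots of unity under this action. They take equal values at $z$ and at its conjugate $\bar z$. Invariants of a finite group separate its orbits, so $\bar z=\zeta\cdot z$ with $\zeta^k=1$.

Choose $\eta$ with $\eta^2=\zeta$. Since $\bar\eta=\eta^{-1}$, the point $\eta\cdot z$ lies in $R'^n$. Also $0\le\rho(\eta\cdot z)=\eta^k=\pm1$, so $\eta^k=1$. Thus $\eta\cdot z$ induces the same homomorphism on $A$ as $z$.

\emph{Step 2. The quadratic module $M\subset A$ generated by the $g^I$, $I\in\cS$, contains $-1$.}

Suppose not. Take $M'\supset M$ as in (F1), and put
\[
\mathfrak p=M'\cap-M',\qquad K=\operatorname{Frac}(A/\mathfrak p),\qquad J=\{i:g_i\notin\mathfrak p\}.
\]
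If a sum of elements of $M'$ lies in $\mathfrak p$, then so does each summand. Clearing denominators, we see that $K$ is real and that $\langle g^I\rangle_{I\in\cS_J}$ is not weakly isotropic over $K$. Furthermore, $\operatorname{trdeg}(K/R)\le\dim A=n-1$.

Take any ordering of $K$, with real closure $R'$. By the transfer principle, $g$ is covering on $R'^n$. By Step~1, some $g_i$ is negative in this ordering, and necessarily $i\in J$. In particular, $J\ne\emptyset$. Lemma~\ref{isotropy}, with $j=n-2$, $W=\F^J$ and $a(I)=g^I$, now gives a contradiction.

\emph{Step 3. Homogenization.}

Since $4u=(u+1)^2-(u-1)^2$, Step~2 gives $M=A$. In particular $-\sum_{I\in\cS}g^I\in M$, that is,
\[
\sum_{I\in\cS}\Bigl(1+\sum_ls_{Il}^2\Bigr)g^I=0\quad\text{in }A.
\]
Multiplying monomials by powers of $\rho$, we may represent all $s_{Il}$ by homogeneous polynomials of one degree $ek$. For $\ell\ge2e+N$, put
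\[
p_I=\rho^{\ell-|I|}+\rho^{\ell-|I|-2e}\sum_ls_{Il}^2.
\]
The polynomial $\sum_Ip_Ig^I$ is homogeneous and vanishes on $\{\rho=1\}$, so it is zero. This is a normalized certificate.

\emph{Step 4. Uniformity.}

Suppose that for each integer $\nu\ge N$ some real covering tuple $g^{(\nu)}$ has no normalized certificate of degree $\nu k$. These tuples define a covering tuple over a nonprincipal ultrapower $R$ of $\R$. By Steps~1--3, it has a normalized certificate of some degree $\ell k$. The existence of such a certificate, with a fixed number of squares, is a first-order property of the coefficients. By \L o\'s's theorem it holds for some $g^{(\nu)}$ with $\nu\ge\ell$. Multiplication by $\rho^{\nu-\ell}$ gives a contradiction.
\end{proof}

\begin{corollary}\label{count}
\begin{enumerate}
\item[(a)] The linear family satisfies the conditions of Theorem~\ref{class} if and only if $N=2$ or $n=2$.
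\item[(b)] Let $N\ge3$. A family that satisfies them for every $n$ has more than $2^{N-3}$ members. Every family that is closed under taking subsets and has more than $2^{N-1}$ members satisfies them for every $n$.
\end{enumerate}
\end{corollary}

Thus, for uniform certificates, the Jacobi--Prestel number $2^{N-1}+1$ is optimal up to a factor of four.

\begin{proof}
(a) Here $\cS_J$ is an affine basis of $\F^J$, so it is $0$-thick. If $|J|=1$, it is the whole line. If $|J|=2$, every split has a half contained in $\cS_J$. In both cases it is $j$-thick for all $j$. If $|J|=3$, some split leaves two points in each plane, so $\cS_J$ is not $1$-thick. Now use (T1).

(b) Call a set \emph{thick} if it is $j$-thick for all $j$, and let $s_m$ be the least size of a thick subset of $\F^m$. By (T1), for $m\ge2$ every split leaves a thick set thick in one half. The argument in (a) gives $s_3\ge5$. For a set $S$ of size $s\ge1$, Parseval's identity gives
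\[
\sum_{\chi\ne0}\Bigl(\sum_{w\in S}(-1)^{\chi\cdot w}\Bigr)^2=s(2^m-s)\le s(2^m-1).
\]
So some split divides $S$ into parts whose sizes differ by at most $\sqrt s$. Consequently $2s_{m-1}\le s_m+\sqrt{s_m}\le(\sqrt{s_m}+\frac12)^2$. With $u=(1+\sqrt2)/2$, this becomes
\[
\sqrt{s_m}-u\ge\sqrt2\,(\sqrt{s_{m-1}}-u).
\]
As $\sqrt5-u>1$, we get $s_N>2^{N-3}$.

Finally, a set containing more than half of the points is thick, because this property passes to one half of each split. If $\cS$ is closed under taking subsets, then $|\cS|\le2^{N-|J|}|\cS_J|$. Hence $|\cS|>2^{N-1}$ implies $|\cS_J|>2^{|J|-1}$ for every $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Clearly (ii) implies (i). For the converse, apply Theorem~\ref{class} and Corollary~\ref{count}(a) to $(-f,g)$, and put $d=D-k$. The last assertion follows from Theorem~\ref{degree}(i) below, since nonnegative binary forms are sums of squares.
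\end{proof}

\begin{example}
The binary quartics $g_1=-x^4+y^4-xy^3$ and $g_2=x^4-y^4+x^3y$ appear in \cite{ZZS} as a pair whose range has angle greater than $\pi$. They take the opposite values $(-1,1)$ and $(1,-1)$ at the two unit vectors, so constant multipliers do not exist. Multipliers of degree $k-2=2$ do:
\[
(6x^2+xy+2y^2)g_1+(2x^2-xy+6y^2)g_2=-(x^2+y^2)\bigl(4(x^2-y^2)^2+x^2y^2\bigr).
\]
\end{example}

\subsection{Degree of the Multipliers}

\begin{theorem}\label{degree}
Let $k\ge2$ be even.
\begin{enumerate}
\item[(i)] $d(2,k,N)=(N-1)k-2$.
\item[(ii)] If $k\ge4$, then
\[
\frac{nk}{24}\le\max\Bigl\{k-2,\ \Bigl\lfloor\frac{n-1}3\Bigr\rfloor\Bigl\lfloor\frac k4\Bigr\rfloor\Bigr\}\le d(n,k,2)<\infty.
\]
\item[(iii)] If $n,N\ge3$, then $d(n,k,N)=\infty$.
\end{enumerate}
\end{theorem}

The lower bounds apply to all positive definite multipliers, whether or not they are sums of squares. They rest on the following limiting argument.

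\begin{lemma}\label{limit}
Suppose that $d=d(n,k,N)<\infty$. Let $E\ge0$ and $g_1,\dots,g_N$ be forms of degree $k$ such that the $g_i$ are never simultaneously positive on $\{E=0\}$. Let $\Omega\subset\{E=0\}$ contain a nonzero point. Then there are forms $p_i$ of degree $d$, nonnegative on $\Omega$ and not all identically zero there, with $\sum_ip_ig_i\le0$ on $\Omega$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$. The form $E$ is positive on the compact set of unit vectors at which all $g_i\ge\varepsilon$. Hence $(g_i-\varepsilon|x|^k-CE)_i$ is covering for large $C$. Its multipliers satisfy $\sum_ip_i(g_i-\varepsilon|x|^k)\le0$ on $\Omega$. Normalize $(p_i|_\Omega)_i$ in the finite-dimensional space of such restrictions, and let $\varepsilon\to0$ along a convergent subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{degree}]
\emph{Upper bound in (i).} We count the nodes of a separating functional. A related count is used for sums of squares on curves in \cite{BSV}, and the quadrature with a prescribed node is classical \cite{KS}.

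Put $M=Nk/2$ and $d=(N-1)k-2$, so that $d+k=2M-2$. We may assume that no $g_i$ is negative definite. The sets $\{g_i<0\}$ are then proper open subsets covering the real projective line. By connectedness, two of them share a point $x^*$.

It suffices to find nonnegative multipliers of degree $d$, since a small perturbation makes them positive definite. Suppose there are none. Separating the cone of all $-\sum_ip_ig_i$ from the open cone of positive definite forms, we obtain a functional $L\ne0$ on the forms of degree $2M-2$. It is nonnegative on nonnegative forms and satisfies
\begin{equation}\label{local}
L(s^2g_i)\ge0\quad\text{for all $i$ and all forms $s$ of degree $d/2$.}
\end{equation}

By duality, $L$ lies in the convex cone generated by evaluations at unit vectors, and this cone is closed. Subtract from $L$ the largest multiple of evaluation at $x^*$ that leaves it in the cone. The remainder is a boundary point, so it annihilates a nonzero nonnegative form. That form has at most $M-1$ real projective zeros. Thus $L$ is a positive combination of evaluations at $M-\delta\ge1$ distinct projective nodes, where $\delta\ge0$, and $x^*$ is a node if $\delta=0$.

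Let $P_i$ be the set of nodes at which $g_i<0$. If $P_i\ne\emptyset$, then at least $d/2+1=M-k/2$ nodes lie outside $P_i$. Otherwise a form $s$ of degree $d/2$ could vanish at exactly those nodes, contradicting \eqref{local}. Therefore $|P_i|\le k/2-\delta$. Some $P_i$ is nonempty, so this bound also holds for the empty ones. Since the $P_i$ cover the nodes,
\[
M-\delta\le\sum_i|P_i|\le M-N\delta.
\]
It follows that $\delta=0$ and that the $P_i$ are disjoint. But then $x^*$ is a node belonging to two of them, a contradiction.

\emph{Lower bound in (i).} Divide the projective line into $N$ closed arcs $A_i$. Mark the $N$ endpoints and $k/2-1$ interior points of each arc, which gives $M$ marked points. Let $g_i$ have simple zeros at the endpoints of $A_i$ and double zeros at its marked interior points. Choose its sign so that $g_i\le0$ on $A_i$ and $g_i>0$ elsewhere.

Apply Lemma~\ref{limit} with $E=0$ and $\Omega=\R^2$. At every marked point, all $g_i$ are nonnegative. Hence $p_i$ vanishes at the $M-k/2-1$ marked points outside $A_i$. These zeros have even multiplicity and some $p_i$ is nonzero, so $d(2,k,N)\ge2M-k-2=(N-1)k-2$.

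\emph{Proof of (ii).} Finiteness of $d=d(n,k,2)$ follows from Corollary~\ref{count}(a). The preceding example, with $\Omega$ a coordinate plane, gives $d\ge k-2$.

Now let $m=\lfloor(n-1)/3\rfloor\ge1$, and let $e=2\lfloor k/4\rfloor-1$, which is odd. Name $3m+1$ of the variables $z$ and $x_i,b_i,t_i$ ($1\le i\le m$), write $x_0=z$, and put
\begin{align*}
g_1&=-x_mz^{k-1},\\
g_2&=z^{k-2e-2}\Bigl(z^{2e+2}-\sum_{i=1}^m(t_ib_i^e-z^{e+1})^2\Bigr),\\
E&=z^{k-2e-2}\sum_{i=1}^m(x_ib_i^e-x_{i-1}t_i^e)^2.
\end{align*}
Suppose that $E=0$ and $g_1,g_2>0$ at some point. Then $z\ne0$, and we may scale to $z=1$. From $g_2>0$ we get $t_ib_i>0$ for all $i$. From $E=0$ we get $x_m=\prod_i(t_i/b_i)^e>0$, which contradicts $g_1>0$.

We may therefore apply Lemma~\ref{limit} to the set $\Omega$ parametrized by nonzero real $y_i,b_i$ through
\[
z=1,\qquad t_i=y_ib_i^{-e},\qquad x_i=\prod_{l\le i}y_l^e\,b_l^{-e(e+1)},
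\]
with the unused variables equal to zero. On $\Omega$,
\[
g_1=-\prod_iy_i^e\,b_i^{-e(e+1)},\qquad g_2=1-\sum_i(y_i-1)^2.
\]
The forms $p_1,p_2$ become nonnegative Laurent polynomials in $(y,b)$, not both zero, with $p_1g_1+p_2g_2\le0$.

Order the monomials in $b$ lexicographically, and let $P_1(y),P_2(y)\ge0$ be the leading coefficients of $p_1,p_2$. We claim that $p_1g_1$ and $p_2g_2$ are both nonzero and have the same leading monomial in $b$. Otherwise the leading coefficient of their sum would be $-P_1\prod_iy_i^e$ with $P_1\ne0$, or $P_2g_2$ with $P_2\ne0$. Each of these is positive somewhere, which is impossible for a nonpositive sum.

The leading monomials of $P_1$ and $P_2$ have even exponents. Hence $p_1$ and $p_2$ contain monomials $y^ub^w$ and $y^{u'}b^{w'}$, respectively, such that
\begin{equation}\label{exponents}
u_i\equiv u_i'\equiv0\pmod2,\qquad w_i'-w_i=-e(e+1).
\end{equation}
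Each of them is the restriction of a monomial $x^\alpha b^\beta t^\tau$ of degree at most $d$. With $\gamma_i=\sum_{l\ge i}\alpha_l$, the exponents of $y_i$ and $b_i$ in such a restriction are
\[
\tau_i+e\gamma_i\qquad\text{and}\qquad\beta_i-e\tau_i-e(e+1)\gamma_i.
\]
Let $\Delta$ denote the value for $p_2$ minus the value for $p_1$. Then \eqref{exponents} gives
\[
\Delta\tau_i\equiv\Delta\gamma_i\pmod2,\qquad
\Delta\beta_i-e\Delta\tau_i=e(e+1)(\Delta\gamma_i-1).
\]
If $\Delta\gamma_i=1$, then $\Delta\tau_i$ is odd and $\Delta\beta_i=e\Delta\tau_i$. If $\Delta\gamma_i\ne1$, then $|\Delta\beta_i|+e|\Delta\tau_i|\ge e(e+1)$. In both cases $|\Delta\beta_i|+|\Delta\tau_i|\ge e+1$. Summing over $i$ gives $2d\ge m(e+1)$, that is, $d\ge m\lfloor k/4\rfloor$.

For $n\le12$ we have $k-2\ge k/2\ge nk/24$. For $n\ge12$ we have $m\ge n/4$ and $\lfloor k/4\rfloor\ge k/6$. This proves the first inequality in (ii).

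\emph{Proof of (iii).} We use a parity argument in the spirit of the counterexample in \cite{JP}. Take
\[
g_1=x_1^{k-1}x_2,\qquad g_2=x_1^{k-1}x_3,\qquad g_3=\dots=g_N=-x_1^{k-2}x_2x_3.
\]
Since $g_1g_2g_3\le0$, these forms are never simultaneously positive. If $d(n,k,N)$ were finite, Lemma~\ref{limit} with $E=0$ and $\Omega=\R^n$ would give
\[
p_0+p_1g_1+p_2g_2+p_3g_3=0
\]
with nonnegative $p_i$, not all zero. Modulo $2$, the exponents of $x_1,x_2,x_3$ in the leading monomials of the four terms, when these are nonzero, are $(0,0,0)$, $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. So the leading monomials cannot cancel.
\end{proof}

\begin{remark}\label{effective}
For two forms, finiteness can also be made effective. On the unit sphere, the Positivstellensatz gives $1+s_0+s_1g_1+s_2g_2+s_3g_1g_2=0$, where the $s_i$ are sums of squares whose degrees have an elementary recursive bound in $n$ and $k$ \cite{LPR}. Put $a=s_1+s_3g_2$ and $b=1+s_0+s_2g_2$. Then $b=-g_1a$ on the sphere, and hence
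\[
4b^2+(g_1-1)^2a^2g_1+(g_1+1)^2ab=0.
\]
Both $b^2-1$ and $ab$ have the shape $s+s'g_2$ with sums of squares $s,s'$. We obtain nonnegative $p_1,p_2$ with $p_1g_1+p_2g_2\le-4$ on the sphere. Taking even parts, homogenizing with $|x|^2$ and perturbing gives an elementary recursive bound for $d(n,k,2)$.
\end{remark}

\subsection{Application to Stability of Switched Nonlinear Systems}

\begin{theorem}\label{switched}
Fix $n$, $N$, a dilation and $k$, where $N=2$ or $n=2$. There is a number $d$ with the following property. Let $V$ be a positive definite $C^1$ function whose derivatives along the sub-systems of \eqref{system} are even homogeneous polynomials of degree $k$. Then $V$ is an LFHD of \eqref{system} if and only if it is an LFHD of a convex combination \eqref{comb} of degree $d$.

For the trivial dilation, the least such $d$ is $d(n,k,N)$. In the plane it equals $(N-1)k-2$.
\end{theorem}

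\begin{proof}
Along \eqref{comb} we have $\dot V=\sum_ip_ig_i/\sum_ip_i$. If this is negative definite, then $(g_i)$ is covering. Conversely, if $(g_i)$ is covering, Corollary~\ref{count}(a) gives multipliers of a fixed degree. Since the $g_i$ are even, we may replace each $p_i$ by its even part. Then $\dot V$ is continuous, even, homogeneous of degree $k$ and negative definite.

For optimality, note that every tuple of forms of degree $k$ arises from $V=|x|^2/2$ and $f_i=\nabla g_i/k$.
\end{proof}

With three sub-systems in $\R^3$ the conclusion fails, even if the Lyapunov function may be changed.

\begin{example}
For $\varepsilon>0$, consider the cubic sub-systems $f_i(x)=h_i(x)x$ on $\R^3$, where
\[
h_1=x_1x_2-\varepsilon|x|^2,\qquad h_2=x_1x_3-\varepsilon|x|^2,\qquad h_3=-x_2x_3-\varepsilon|x|^2.
\]
The tuple $(h_i)$ is covering, so $|x|^2$ is an LFHD. Every convex combination \eqref{comb} preserves rays, and is asymptotically stable only if $\sum_ip_ih_i$ is negative definite. If multipliers of bounded degree existed as $\varepsilon\to0$, a normalized limit would give the relation excluded in the proof of Theorem~\ref{degree}(iii). So for each $d$ and all sufficiently small $\varepsilon$, no convex combination of degree at most $d$ is asymptotically stable.
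\end{example}

\subsection{Non-strict and Non-homogeneous S-Lemma}

The non-strict lemmas of \cite{ZZS} exclude common zeros and restrict the joint range. With polynomial multipliers, the Slater condition alone suffices.

\begin{corollary}
Let $k$ be even, let $f,g$ be polynomials of degree at most $k$ on $\R^n$, and suppose that $g$ is positive somewhere. Then $f\ge0$ on $\{g>0\}$ if and only if there are nonnegative polynomials $p\ne0$ and $q$, of degree at most $d(n+1,k,2)$, such that $pf-qg\ge0$ on $\R^n$.
\end{corollary}

\begin{proof}
Given $p$ and $q$, we have $f\ge0$ on $\{g>0,\ p\ne0\}$, which is dense in $\{g>0\}$.

Conversely, homogenize $-f$ and $g$ to degree $k$ with a new variable $x_0$. By evenness and density, the two forms are never simultaneously positive. Lemma~\ref{limit} with $E=0$ and $\Omega=\{x_0=1\}$ gives nonnegative $p,q$, not both zero, with $pf-qg\ge0$. If $p$ were zero, then $q$ would vanish on the nonempty open set $\{g>0\}$ and would be zero too.
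\end{proof}

\section{Conclusions}\label{conclusions}

For even homogeneous polynomials, the range condition in the SHS-Lemma can be dropped at the cost of multipliers whose degree depends only on the dimension, the dilation and the degree of the data. The same holds for the convex combination theorem with two sub-systems. For any number of functions, thickness describes exactly which products a certificate of uniform degree must contain.

The optimal degree has been determined for planar forms. For two forms of degree $k\ge4$ in $n\ge3$ variables, its order of growth remains open: the lower bound $nk/24$ is far below the upper bound of Remark~\ref{effective}.

\begin{thebibliography}{99}

\bibitem{BSV} G.~Blekherman, G.~G. Smith and M.~Velasco, \emph{Sharp degree bounds for sum-of-squares certificates on projective curves}, arXiv:1605.08330.

\bibitem{Br} L.~Br\"ocker, \emph{Zur Theorie der quadratischen Formen \"uber formal reellen K\"orpern}, Math. Ann., 210 (1974).

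\bibitem{Dines} L.~L. Dines, \emph{On the mapping of quadratic forms}, Bull. Amer. Math. Soc., 47 (1941).

\bibitem{EP} A.~J. Engler and A.~Prestel, \emph{Valued Fields}, Springer, 2005.

\bibitem{Feron} E.~Feron, \emph{Quadratic stabilizability of switched systems via state and output feedback}, technical report, MIT, 1996.

\bibitem{Fischer} A.~Fischer, \emph{A special Newton-type optimization method}, Optimization, 24 (1992).

\bibitem{HLQ} S.~Hu, G.~Li and L.~Qi, \emph{A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure}, J. Optim. Theory Appl., 168 (2016).

\bibitem{JP} T.~Jacobi and A.~Prestel, \emph{Distinguished representations of strictly positive polynomials}, J. Reine Angew. Math., 532 (2001).

\bibitem{Jukic} P.~Jukic, \emph{Higher degree S-lemma and the stability of quadratic modules}, arXiv:1701.07013.

\bibitem{KS} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.

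\bibitem{Lam} T.~Y. Lam, \emph{Orderings, Valuations and Quadratic Forms}, CBMS Regional Conf. Ser. in Math. 52, AMS, 1983.

\bibitem{LPR} H.~Lombardi, D.~Perrucci and M.-F. Roy, \emph{An elementary recursive bound for effective Positivstellensatz and Hilbert 17-th problem}, arXiv:1404.2338.

\bibitem{PT} I.~P\'olik and T.~Terlaky, \emph{A survey of the S-lemma}, SIAM Rev., 49 (2007).

\bibitem{Pr} A.~Prestel, \emph{A local-global principle for quadratic forms}, Math. Z., 142 (1975).

\bibitem{PD} A.~Prestel and C.~N. Delzell, \emph{Positive Polynomials}, Springer, 2001.

\bibitem{Putinar} M.~Putinar, \emph{Positive polynomials on compact semi-algebraic sets}, Indiana Univ. Math. J., 42 (1993).

\bibitem{TB} A.~Taveira Blomenhofer et al., \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638.

\bibitem{Wicks} M.~A. Wicks, P.~Peleties and R.~A. DeCarlo, \emph{Construction of piecewise Lyapunov functions for stabilizing switched systems}, Proc. 33rd IEEE Conf. on Decision and Control, 1994.

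\bibitem{Yak} V.~A. Yakubovich, \emph{S-procedure in nonlinear control theory}, Vestnik Leningrad. Univ., 1 (1971).

\bibitem{ZZS} K.~Zhang, L.~Zhang and F.~Sun, \emph{High-order S-Lemma with application to stability of a class of switched nonlinear systems}, arXiv:1403.1016.

\bibitem{ZG} Y.~Zhao and T.~Gan, \emph{Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares}, arXiv:2610.26976.

\end{thebibliography}

\end{document}
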